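\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\Real}{\mathbb{R}}

\title{\bf An elementary analysis of distributed adaptive steplength\\
stochastic approximation for monotone Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the distributed adaptive steplength rule of Yousefian, Nedi\'c and Shanbhag for strongly monotone stochastic Nash games. Their main theorem states that the rule minimizes a bound on the mean-squared error and that the resulting stochastic approximation (SA) iterates converge almost surely to the equilibrium. We give a short, self-contained proof with the same hypotheses and constants. It uses no Robbins--Siegmund lemma, martingale convergence theorem or maximal inequality. Almost-sure convergence follows because the upward increments of the \emph{cube} of the error are summable, even though the noise has only two moments. The optimality assertions follow from one algebraic identity. The convergence proof also covers unbounded strategy sets and all the coordinated steplength sequences allowed in the original paper.
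\end{abstract}

\section{Introduction}

In a stochastic Nash game with $N$ players, player $i$ takes the decisions $x_{-i}$ of the others as given and faces the convex problem
\begin{equation}\label{game}
\min_{x_i\in X_i}\ \EXP{f_i(x_i,x_{-i},\xi_i)},
\end{equation}
where $X_i\subseteq\Real^{n_i}$ and $\xi_i$ is random. The players can seek an equilibrium by taking projected steps along sampled gradients, in the manner of Robbins and Monro~\cite{RM}. Yousefian, Nedi\'c and Shanbhag~\cite{YNS}, extending their centralized rule~\cite{YNS12}, proposed recursive steplengths in which each player selects a parameter of its own. Their main theorem~\cite[Proposition~3]{YNS} shows that these steplengths stay coordinated, minimize an error bound, and give almost-sure convergence. Its proof draws on four lemmas, two earlier propositions and a summability result from~\cite{YNS12}. One of the lemmas, quoted from~\cite{Polyak}, is a form of the Robbins--Siegmund theorem~\cite{RS}, which in turn rests on supermartingale convergence. The longer paper~\cite{YNSlong} takes the same route.

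Martingale limit theory remains the usual tool in later work. Li and Milzarek~\cite{LM}, following Bertsekas and Tsitsiklis~\cite{BT} and Orabona~\cite{Orabona}, use it to control the accumulated noise and then argue along sample paths. Nguyen et al.~\cite{NNNM} treat noise with $p\in(1,2]$ moments by applying the almost-supermartingale theorem to a function comparable to the $p$th power of the error. Karandikar et al.~\cite{KRV} rely instead on a generalized strong law of large numbers for the noise. For bounded noise, a deterministic lemma of Alber, Iusem and Solodov~\cite{AIS} would suffice, but the theorem of~\cite{YNS} allows unbounded noise.

The contribution of this paper is a proof in which the only probabilistic limit argument is that a nonnegative series with finite mean is almost surely finite. The idea is as follows. Let $u_k$ be the distance to the equilibrium and $\delta_k$ the scale of the steplengths. One step increases $u_k$ by at most a quantity of order $\delta_k$, which is not summable. However, to first order it increases $u_k^3$ by at most a quantity of order $\delta_ku_k^2$, and this is exactly what the mean-square recursion shows to be summable. The device of cubing is borrowed from Tao's proof that a square-integrable function with bounded derivative tends to zero~\cite{Tao}; see also~\cite{FW}. We are not aware of an earlier use of it to remove martingale convergence from SA. The mean-square recursion itself is that of~\cite{YNS}, rederived here in matrix form. The completed square behind the optimality of the rule also appears in the inductions of~\cite{YNS,YNS12}; we keep it as an exact identity, which gives all the optimality claims at once.

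Section~\ref{sec:form} describes the problem and the algorithm. Section~\ref{sec:conv} proves convergence for general coordinated steplengths. Section~\ref{sec:adapt} treats the adaptive rule and ends with the main theorem, Proposition~\ref{prop:main}. Our assumptions and propositions are numbered as in~\cite{YNS}.

\medskip\noindent\textbf{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, and $\Pi_X$ for the Euclidean projection onto $X$. Sums without limits run over $k\ge0$, and \emph{a.s.}\ means almost surely.

\section{Problem formulation}\label{sec:form}

Let $X=\prod_{i=1}^NX_i$, and let $F=(F_1;\ldots;F_N)$ with $F_i(x)=\nabla_{x_i}\EXP{f_i(x,\xi_i)}$. The equilibria of~\eqref{game} are the solutions of the variational inequality VI$(X,F)$, namely the points $x^*\in X$ with
\begin{equation}\label{vi}
(x-x^*)^TF(x^*)\ge0\qquad\text{for all }x\in X.
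\end{equation}
From a random $x_0\in X$ with $\EXP{\|x_0\|^2}<\infty$, the players iterate
\begin{equation}\label{alg}
x_{k+1,i}=\Pi_{X_i}\bigl(x_{k,i}-\gamma_{k,i}(F_i(x_k)+w_{k,i})\bigr),\qquad i=1,\ldots,N.
\end{equation}
The steplengths $\gamma_{k,i}>0$ are deterministic, and $w_k=(w_{k,1};\ldots;w_{k,N})$ is the error in the sampled gradients. Let $\sF_k$ be the $\sigma$-field generated by $x_0$ and the samples drawn before step $k$. Then $x_k$ is $\sF_k$-measurable, and the sampling is unbiased: $\EXP{w_k\mid\sF_k}=0$.

\section{Convergence of the distributed SA scheme}\label{sec:conv}

We work under the three assumptions of~\cite{YNS}.

\begin{assumption}\label{a:map}
Each $X_i$ is nonempty, closed and convex. There are $\eta,L>0$ such that, for all $x,y\in X$,
\[
(x-y)^T(F(x)-F(y))\ge\eta\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.
\]
\end{assumption}

We leave aside the trivial case in which $X$ is a single point, so $\eta\le L$. The solutions of~\eqref{vi} are the fixed points of $x\mapsto\Pi_X(x-\eta L^{-2}F(x))$, a contraction with modulus $\sqrt{1-\eta^2/L^2}$. Hence there is exactly one solution $x^*$, and we write $u_k=\|x_k-x^*\|$.

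\begin{assumption}\label{a:step}
(a) For each $i$, $\sum\gamma_{k,i}=\infty$ and $\sum\gamma_{k,i}^2<\infty$.

\noindent(b) There are $\beta\in[0,\eta/L)$ and deterministic positive sequences $\{\delta_k\}$, $\{\Gamma_k\}$ with $\delta_k\le\gamma_{k,i}\le\Gamma_k\le(1+\beta)\delta_k$ for all $k$ and $i$.
\end{assumption}

\begin{assumption}\label{a:noise}
There is $\nu>0$ with $\EXP{\|w_k\|^2\mid\sF_k}\le\nu^2$ a.s.\ for every $k$.
\end{assumption}

Given $\beta\in[0,\eta/L)$, we use the constants
\begin{equation}\label{const}
\rho=1+\beta,\qquad c=\frac{\eta-\beta L}{2},\qquad \sigma=\rho\nu,\qquad \bar\delta=\frac{2c}{\rho^2L^2}.
\end{equation}
The following fact about real sequences takes the place of the Robbins--Siegmund lemma.

\begin{lemma}\label{lem:cube}
Let $a_k,s_k\ge0$ satisfy $a_{k+1}\le a_k+s_k$ and $\sum(s_ka_k^2+s_k^2)<\infty$. If $\liminf a_k=0$, then $a_k\to0$.
\end{lemma}

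\begin{proof}
We have
\[
a_{k+1}^3-a_k^3\le(a_k+s_k)^3-a_k^3\le3s_k(a_k+s_k)^2\le6(s_ka_k^2+s_k^3)=:t_k,
\]
and $\sum t_k<\infty$ because $s_k\to0$. Thus $\limsup_k a_k^3\le a_m^3+\sum_{k\ge m}t_k$ for every $m$. Let $m\to\infty$ along a subsequence on which $a_m\to0$.
\end{proof}

Next we bound the effect of one step, both pathwise and in mean square.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{a:map}, \ref{a:step}(b) and~\ref{a:noise}, every $\EXP{u_k^2}$ is finite, and whenever $\delta_k\le\bar\delta$,
\begin{align}
u_{k+1}&\le u_k+\rho\delta_k\|w_k\|,\label{path}\\
\EXP{u_{k+1}^2}&\le(1-2c\delta_k)\EXP{u_k^2}+\sigma^2\delta_k^2.\label{mean}
\end{align}
\end{lemma}

\begin{proof}
Let $G$ be the diagonal matrix that multiplies block $i$ by $\gamma_{k,i}$, so that $\|G\|\le\rho\delta_k$ and $\|G-\delta_kI\|\le\beta\delta_k$. Put $d=x_k-x^*$, $g=F(x_k)-F(x^*)$ and $y=d-Gg$. Since $X$ is a product, \eqref{vi} holds block by block, which gives $x^*=\Pi_X(x^*-GF(x^*))$. As $\Pi_X$ is nonexpansive,
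\begin{equation}\label{proj}
u_{k+1}\le\|y-Gw_k\|.
\end{equation}
By Assumption~\ref{a:map}, $d^TGg=\delta_kd^Tg+d^T(G-\delta_kI)g\ge(\eta-\beta L)\delta_ku_k^2=2c\delta_ku_k^2$. Therefore
\begin{equation}\label{drift}
\|y\|^2\le(1-4c\delta_k+\rho^2L^2\delta_k^2)\,u_k^2.
\end{equation}
By induction, \eqref{proj} and~\eqref{drift} show that $\EXP{u_k^2}<\infty$ for all $k$. If $\delta_k\le\bar\delta$, then~\eqref{drift} gives $\|y\|^2\le(1-2c\delta_k)u_k^2$. Now the triangle inequality in~\eqref{proj} yields~\eqref{path}. Squaring~\eqref{proj} and taking expectations yields~\eqref{mean}, since $y$ is $\sF_k$-measurable and so $\EXP{y^TGw_k}=0$.
\end{proof}

\begin{proposition}[Almost-sure convergence]\label{prop:as}
Under Assumptions~\ref{a:map}--\ref{a:noise}, the iterates~\eqref{alg} satisfy $x_k\to x^*$ a.s.
\end{proposition}

\begin{proof}
Assumption~\ref{a:step} gives $\sum\delta_k=\infty$ and $\sum\delta_k^2<\infty$. After discarding finitely many steps, we may suppose that $\delta_k\le\bar\delta$ for all $k$. Summing~\eqref{mean} gives
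\[
2c\sum\delta_k\EXP{u_k^2}\le\EXP{u_0^2}+\sigma^2\sum\delta_k^2<\infty.
\]
Let $s_k=\rho\delta_k\|w_k\|$. Then $\EXP{s_k^2\mid\sF_k}\le\sigma^2\delta_k^2$, and hence $\EXP{s_k\mid\sF_k}\le\sigma\delta_k$. Since $u_k$ is $\sF_k$-measurable,
\[
\EXP{\sum\bigl(\delta_ku_k^2+s_ku_k^2+s_k^2\bigr)}\le(1+\sigma)\sum\delta_k\EXP{u_k^2}+\sigma^2\sum\delta_k^2<\infty.
\]
The series on the left is therefore finite a.s. Wherever it is finite, $\sum\delta_k=\infty$ forces $\liminf u_k=0$, and Lemma~\ref{lem:cube} together with~\eqref{path} gives $u_k\to0$.
\end{proof}

\noindent\textbf{Remark:} The cube is taken only along sample paths and is never integrated. This is why the proof needs neither a third moment of the noise nor a bound on $X$.

\section{Analysis of the adaptive steplength SA scheme}\label{sec:adapt}

Fix $\beta\in[0,\eta/L)$ and $0<e_0<2\nu^2/L^2$. The error bound $e_k=e_k(\delta_0,\ldots,\delta_{k-1})$ of~\cite{YNS} is obtained by turning~\eqref{mean} into an equality:\footnote{The defining display in~\cite{YNS} has the misprint $1+\beta^2$ for $(1+\beta)^2$. The estimate it comes from and the proofs that follow it use $(1+\beta)^2$, as we do.}
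\begin{equation}\label{err}
e_{k+1}=(1-2c\delta_k)e_k+\sigma^2\delta_k^2.
\end{equation}
In the notation~\eqref{const}, the lower and upper steplength sequences of~\cite{YNS} are
\begin{align}
\delta_0^*&=ce_0/\sigma^2, & \delta_{k+1}^*&=\delta_k^*(1-c\delta_k^*),\label{low}\\
\Gamma_0^*&=\rho ce_0/\sigma^2, & \Gamma_{k+1}^*&=\Gamma_k^*(1-c\Gamma_k^*/\rho).\label{up}
\end{align}
The restriction on $e_0$ says that $0<\delta_0^*<\bar\delta$, and $2c\le\eta\le L$ gives $2c\bar\delta\le1$. So, by induction,
\begin{equation}\label{range}
0<\delta_k^*<\bar\delta\le\frac1{2c}\qquad\text{for all }k\ge0.
\end{equation}

\begin{proposition}[Optimality]\label{prop:opt}
With these definitions:
\begin{itemize}
\item[(a)] $e_k(\delta_0^*,\ldots,\delta_{k-1}^*)=\sigma^2\delta_k^*/c$ for every $k\ge0$.
\item[(b)] For every $k\ge1$, the point $(\delta_0^*,\ldots,\delta_{k-1}^*)$ minimizes $e_k$ on $(0,\bar\delta]^k$, and on that set
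\[
e_k(\delta_0,\ldots,\delta_{k-1})-e_k(\delta_0^*,\ldots,\delta_{k-1}^*)\ge\sigma^2(\delta_{k-1}-\delta_{k-1}^*)^2.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put $\Delta_k=e_k(\delta_0,\ldots,\delta_{k-1})-\sigma^2\delta_k^*/c$. Substituting~\eqref{err} and~\eqref{low} gives
\[
\Delta_0=0,\qquad \Delta_{k+1}=(1-2c\delta_k)\Delta_k+\sigma^2(\delta_k-\delta_k^*)^2.
\]
The choice $\delta_j=\delta_j^*$ is feasible by~\eqref{range} and makes every $\Delta_k$ zero, which proves~(a). For any feasible choice, the factors $1-2c\delta_j$ are nonnegative by~\eqref{range}. Hence every $\Delta_j$ is nonnegative, and $\Delta_k\ge\sigma^2(\delta_{k-1}-\delta_{k-1}^*)^2$. In view of~(a), this is~(b).
\end{proof}

We can now state and prove the main theorem of~\cite{YNS}.

\begin{proposition}[Distributed adaptive steplengths]\label{prop:main}
Let Assumptions~\ref{a:map} and~\ref{a:noise} hold, and let $X$ have diameter $D$ with $0<D<\sqrt2\,\nu/L$. Fix $c\in(0,\eta/2)$, and set $\beta=(\eta-2c)/L$ and $e_0=D^2$. Let each player $i$ pick any $r_i\in[1,1+\beta]$ and use the steplengths
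\begin{equation}\label{rule}
\gamma_{0,i}=\frac{r_i\,c\,D^2}{(1+\beta)^2\nu^2},\qquad
\gamma_{k+1,i}=\gamma_{k,i}\Bigl(1-\frac{c}{r_i}\,\gamma_{k,i}\Bigr).
\end{equation}
Then:
\begin{itemize}
\item[(a)] For every $k$, the ratio $\gamma_{k,i}/r_i$ is the same for all players.
\item[(b)] Assumption~\ref{a:step}(b) is satisfied by this $\beta$ and the sequences $\delta_k^*$, $\Gamma_k^*$ of~\eqref{low}--\eqref{up}.
\item[(c)] The iterates~\eqref{alg} converge a.s.\ to the unique solution $x^*$ of VI$(X,F)$.
\item[(d)] Both conclusions of Proposition~\ref{prop:opt} hold for $\{\delta_k^*\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Here $0<\beta<\eta/L$, the constant $c$ agrees with~\eqref{const}, and $0<e_0<2\nu^2/L^2$. So Proposition~\ref{prop:opt} applies, which is~(d).

The sequences $\gamma_{k,i}/r_i$ and $\Gamma_k^*/\rho$ both have the initial value and obey the recursion in~\eqref{low}. Hence $\gamma_{k,i}=r_i\delta_k^*$ and $\Gamma_k^*=\rho\delta_k^*$. As $1\le r_i\le\rho$, this proves (a) and~(b).

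Finally, \eqref{low} and~\eqref{range} give
\begin{equation}\label{recip}
\frac1{\delta_{k+1}^*}-\frac1{\delta_k^*}=\frac{c}{1-c\delta_k^*}\in[c,2c].
\end{equation}
Thus $ck\le1/\delta_k^*-1/\delta_0^*\le2ck$, so each $\gamma_{k,i}$ has exact order $1/k$ and Assumption~\ref{a:step}(a) holds. Proposition~\ref{prop:as} now gives~(c).
\end{proof}

\noindent\textbf{Remark:} Since $u_0\le D$, comparing~\eqref{mean} with~\eqref{err} shows that the minimized quantity does bound the mean-squared error. Together with~\eqref{recip}, this gives
\[
\EXP{\|x_k-x^*\|^2}\le\frac{\sigma^2}{c}\,\delta_k^*\le\frac{\sigma^2D^2}{\sigma^2+c^2D^2k}\qquad\text{for all }k\ge0.
\]

\section{Concluding remarks}

We have proved all four parts of the main theorem of~\cite{YNS} under its original hypotheses, along with the general convergence and optimality results on which it rests. The conditional unbiasedness of the noise was used once, to cancel the expected cross term in~\eqref{mean}. The step from that mean-square estimate to almost-sure convergence needed only the pathwise bound~\eqref{path}, the conditional moment bound on the noise and Lemma~\ref{lem:cube}. It therefore applies to any other SA scheme for which these estimates hold.

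\end{document}
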